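# Beyond Variance Reduction: Commutators and the Optimal Rate of Stochastic Eigensolvers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the computation of the top eigenspace of an average of $L$ symmetric matrices from products with the individual components. Existing stochastic eigensolvers pay for the variance $\sigma^2$ of the components. We show that one may pay instead for the size $\chi$ of their commutators, and we determine the best possible convergence rate in terms of both quantities. For a fixed number of eigenvectors and a small eigen-gap $\tau$, the optimal number of products per digit of accuracy is
$$\frac{\sqrt L+\min\{L^{3/4}\sigma^{1/2},\;L^{7/8}\chi^{1/4}\}}{\sqrt\tau},$$
up to logarithmic factors that depend on neither the dimension nor the accuracy. The upper bound is attained by a new Riemannian eigensolver, SWEEP-EIGS, which passes over the data with unitary steps. For $\sigma$ of order one and $\chi\ll L^{-1/2}$, it improves on the $L^{3/4}/\sqrt\tau$ rate of accelerated variance reduction. The lower bound holds for all adaptive randomized algorithms. We also obtain a nearly optimal rate when each component commutes with all but a bounded number of the others.

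## 1 Introduction

Many matrices whose leading eigenvectors are needed in machine learning and scientific computing are given as averages $A=\frac1L\sum_lA_l$ of simpler ones. A batch method such as the Lanczos algorithm reads all $L$ components for every product with $A$. Stochastic gradient methods read one component per step but converge sub-linearly. Variance reduction combines cheap steps with exponential convergence, as shown by Shamir [16] for VR-PCA and by Xu and Ke [20] for the Riemannian method SVRRG-EIGS. The fastest general methods we know of combine it with acceleration and shift-and-invert preconditioning [1, 2, 11].

All these analyses treat the deviation $A_l-A$ as noise and charge for its size. For an eigenvector problem this can be wasteful, since matrices may be far apart and still have the same eigenvectors. We ask how much of the cost of a stochastic eigensolver is due to the failure of the components to commute.

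We answer this question in the setting of [20]: components of norm at most one, an eigen-gap $\tau$, a warm start, and bounds free of the dimension. The table lists component products per digit of accuracy, for a fixed number of eigenvectors and $\sigma=1$, with logarithms omitted.

| Method | Products |
|---|---|
| Lanczos | $L/\sqrt\tau$ |
| VR-PCA, SVRRG-EIGS | $L+1/\tau^2$ |
| Accelerated shift-and-invert | $L+L^{3/4}/\sqrt\tau$ |
| **SWEEP-EIGS** | $L+\big(\sqrt L+\min\{L^{3/4},L^{7/8}\chi^{1/4}\}\big)/\sqrt\tau$ |
| **Lower bound**, small $\tau$ | the same |

There are three regimes. For $\chi\le L^{-3/2}$, the problem is as easy as for commuting matrices, whatever the variance. For $\chi\ge L^{-1/2}$, it is already as hard as for arbitrary matrices. In between, the new rate $L^{7/8}\chi^{1/4}/\sqrt\tau$ is optimal.

Section 2 fixes the model, and Section 3 develops the algorithm. Section 4 states the two main theorems, and Section 5 treats locally interacting components. Sections 6 and 7 cover related work and open questions. The main proofs are in the appendix.

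## 2 Preliminaries and Notations

### 2.1 Finite-Sum Eigen-decomposition

Let $L\ge2$, and let $A_1,\dots,A_L\in\mathbb R^{n\times n}$ be symmetric with spectral norm $\|A_l\|\le1$. Their average $A$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, with $\lambda_k-\lambda_{k+1}\ge\tau>0$. Let $\mathrm{St}(n,k)=\{X\in\mathbb R^{n\times k}:X^\top X=I\}$, and let $V\in\mathrm{St}(n,k)$ contain the top $k$ eigenvectors. As in [20], error is measured by the potential
$$\Theta(X)=k-\|V^\top X\|_F^2 .$$

A *query* is a pair $(l,x)$, and its answer is $A_lx$. A complex vector costs two queries. Algorithms may be randomized and adaptive, and they know the numerical bounds assumed on the instance. We count queries only, and work in exact arithmetic.

The Riemannian gradient of $f(X)=\frac12\mathrm{tr}(X^\top AX)$ and the polar retraction are
$$\mathrm{Grad}f(X)=(I-XX^\top)AX,\qquad R_X(\xi)=(X+\xi)(I+\xi^\top\xi)^{-1/2}.$$

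### 2.2 Variance and Noncommutativity

Write $[B,C]=BC-CB$, and let $\epsilon_l$ be independent uniform signs. An instance has *parameters* $(\sigma,\chi,\tau)$ if it has gap at least $\tau$ and
$$\Big\|\frac1L\sum_l(A_l-A)^2\Big\|\le\sigma^2,\qquad \mathbb E\Big\|\sum_{l\in S}\epsilon_l[A_l,A_j]\Big\|\le\chi\sqrt{|S|}\tag{1}$$
for all $j\in[L]$ and $S\subseteq[L]$. We may assume $\sigma\le1$.

The constant $\chi$ is a dimension-free form of the largest commutator $\chi_{\max}=\max_{l,j}\|[A_l,A_j]\|$. Its least admissible value lies between $\chi_{\max}$ and $\sqrt{2\log(2n)}\,\chi_{\max}$. For the first inequality take $|S|=1$. The second is the bound $\mathbb E\|\sum\epsilon_lB_l\|\le(2\log(2n)\sum\|B_l\|^2)^{1/2}$ from [19, Theorem 4.1.1].

The quantity that governs the complexity is
$$\nu=\frac1L+\min\Big\{\frac{\sigma}{\sqrt L},\ \frac{\sqrt\chi}{L^{1/4}}\Big\}.\tag{2}$$

## 3 SWEEP-EIGS

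### 3.1 Unitary Sweeps

A pass of stochastic gradient steps resembles a product of matrices $e^{aA_l}$. For large steps such a product can be exponentially ill-conditioned. We use the unitary factors $e^{iaA_l}$ instead.

**Definition 3.1.** Let $1/L\le\nu=O(1)$. A *sweep of resolution* $\nu$ for a symmetric matrix $B$ provides, for each $0<t\le1/(2\nu)$, a random product $U(t)$ of $O(L)$ factors $e^{iaA_l}$ with real $a=O(1)$. Its indices and coefficients are drawn without queries, and
$$\big(\mathbb E\|U(t)x-e^{itB}x\|^2\big)^{1/2}\le\nu t\|x\|\qquad\text{for every fixed }x\in\mathbb C^n .$$

Our basic sweep is
$$U(t)=e^{itA_{l_L}/L}\cdots e^{itA_{l_1}/L}.\tag{3}$$
If the first term attains the minimum in (2), the indices are sampled independently and uniformly. Otherwise they form a uniformly random permutation. Lemma B.1 shows that this sweep has resolution (2) for $A$.

A sweep is only a rough approximation, so we use it as a preconditioner. Let $\|B\|\le2$ and $|\lambda|\le2$, and put
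$$h=\lceil\log_2(400L^2)\rceil,\qquad\mu=20h\nu .$$
For $s\ge\mu$ define
$$M=sI-i(B-\lambda I),\qquad t_j=2^{j+1-h}/s,\qquad W_j=e^{-t_j(s+i\lambda)}U(t_j).$$
We solve $My=b$ by the iteration
$$y\leftarrow y+P(b-My),\qquad P=t_0(I+W_{h-1})\cdots(I+W_0).\tag{4}$$
Every step uses fresh sweeps. Each factor $e^{iaA_l}$ is evaluated by a Taylor polynomial of degree $O(\log L)$. The residual is computed exactly, like the snapshot gradient in variance reduction.

### 3.2 SWEEP-EIGS

Integrating these solutions over $s$ gives products with
$$F_\lambda=\arctan\frac{B-\lambda I}{\mu}=\int_\mu^\infty\mathrm{Im}\,\big(sI-i(B-\lambda I)\big)^{-1}ds .\tag{5}$$
This matrix has the eigenvectors of $B$, in the same order. Its norm is at most $\pi/2$, while gaps near $\lambda$ are enlarged by a factor of order $1/\mu$.

The subroutine $\mathrm{SOLVE}(B,X,\eta_0)$ first locates $\lambda_k(B)$ to within $\mu$ by bisection. It then runs block Lanczos on $F_\lambda$ from $X$, and returns a basis whose potential with respect to $B$ is at most $\eta_0^2$. The details are in Lemma B.4.

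To keep the cost of an epoch independent of the final accuracy, we magnify the Riemannian gradient inside the matrix. We solve the magnified problem to a fixed accuracy and scale the correction back.

**Algorithm 1: SWEEP-EIGS**

**Require:** a start $X_0$ and the bounds $\nu,\tau$. Put $\delta=\min\{\nu,\tau\}/100$.

1. $X\leftarrow\mathrm{SOLVE}(A,X_0,\delta/2)$.
2. For each epoch $1,\dots,T$:
   - Compute $G=\mathrm{Grad}f(X)$, and stop if $G=0$.
   - Set $c=\delta/\|G\|_F$ and $B=A+(c-1)(GX^\top+XG^\top)$.
   - $Y\leftarrow\mathrm{SOLVE}(B,X,\delta/1000)$.
   - $X\leftarrow R_X\big(c^{-1}(I-XX^\top)Y(X^\top Y)^{-1}\big)$.

## 4 Theoretical Analysis

**Theorem 4.1 (upper bound).** *Consider an instance with parameters $(\sigma,\chi,\tau)$, and let $\nu$ be given by (2). Suppose that the least singular value of $V^\top X_0$ is at least $\omega>0$, and let $\varphi\in(0,\frac12)$. After $T$ epochs, SWEEP-EIGS achieves*
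$$\Theta(X)\le64^{-T}$$
*with probability at least $1-(T+1)\varphi$. Each epoch uses at most*
$$kL\Big(1+\sqrt{\nu/\tau}\Big)\,\mathrm{polylog}\frac{kL}{\tau\varphi}$$
*queries. Step 1 obeys the same bound with $\varphi$ replaced by $\varphi\omega$. These conclusions hold more generally whenever $A$ has a sweep of resolution $\nu$.*

The initial condition $\Theta(X_0)<\frac12$ of [20] gives $\omega=1/\sqrt2$. A uniformly random start gives $\omega=\mathrm{poly}(\varphi/n)$ with probability $1-\varphi$, so it adds only powers of $\log n$ to the cost of Step 1.

**Theorem 4.2 (lower bound).** *Let $k,Q\ge1$, $L^{-1/2}\le\sigma\le1$ and $\chi\ge0$. Define $\nu$ by (2), and let $0<\tau\le\nu/2000$. For every adaptive randomized algorithm making at most $Q$ queries, there are an instance with parameters $(\sigma,\chi,\tau)$ and a start with $\Theta(X_0)\le\frac14$ on which its output $X\in\mathrm{St}(n,k)$ satisfies*
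$$\Theta(X)\ge\frac1{400}\exp\Big(-600\,\frac QL\sqrt{\frac\tau\nu}\Big)$$
*with probability at least $0.9$.*

Thus, for fixed $k$ and in the range of Theorem 4.2, the optimal cost per digit is $L\sqrt{\nu/\tau}$ up to logarithms. Substituting (2) gives the formula in the abstract. The range includes every $\tau\le1/(2000L)$. When $\tau>\nu/2000$, an epoch of SWEEP-EIGS already takes only polylogarithmically many passes.

Both theorems can be stated with $\chi_{\max}$ in place of $\chi$, at the price of a factor $O(\log^{1/8}(2n))$ in the upper bound. The hard instances have very large dimension, so we claim a match only for $\chi$ as defined in (1).

The proof of Theorem 4.1 proceeds from one iteration of (4), to one epoch, to a full run. The hard instance for Theorem 4.2 is a tree of hypercubes. Its components consist of commuting bit flips and one common matrix that almost commutes with them. An algorithm can descend a typical edge of the tree only by querying the component that labels it.

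## 5 Locally Interacting Components

The last sentence of Theorem 4.1 also lets us exploit higher-order commutators. Childs et al. [8] prove the following. For each even $p$, the Suzuki formula of order $p$ has $O_p(L)$ factors, with coefficients $O_p(t/L)$, and approximates $e^{itA}$ within $C_p\alpha_pt^{p+1}$. Here $C_p$ depends only on $p$, and
$$\alpha_p=L^{-p-1}\sum_{l_0,\dots,l_p}\big\|[A_{l_p},\dots,[A_{l_1},A_{l_0}]\dots]\big\| .$$
This is a sweep of resolution $1/L+(C_p\alpha_p)^{1/(p+1)}$.

**Corollary 5.1.** *Suppose that each component fails to commute with at most $D\ge1$ others. For every fixed $\beta>0$, an epoch of SWEEP-EIGS can be run with*
$$O_\beta\Big(k\big(L+L^\beta\sqrt{LD/\tau}\big)\Big)\,\mathrm{polylog}\frac{kL}{\tau\varphi}$$
*queries.*

*Proof.* In a nonzero term of $\alpha_p$, each $A_{l_j}$ with $j\ge1$ fails to commute with an earlier factor. This leaves at most $jD$ choices for $l_j$, so $\alpha_p\le p!\,(2D/L)^p$. Choose an even $p$ with $1/(2p+2)\le\beta$. ∎

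For bounded $D$ and $k$ and small $\tau$, this is optimal up to $L^\beta$ and logarithms, by Theorem 4.2 with $\chi=0$.

As an example, take a spin Hamiltonian with $L$ terms of norm at most one on any bounded-degree graph, with spectral gap $\Delta\le1$. Let the $A_l$ be the negatives of its terms, so that $\tau=\Delta/L$. Up to logarithms, the Lanczos bound is $\sqrt{L/\Delta}$ passes per digit of the ground state, and accelerated variance reduction gives $L^{1/4}/\sqrt\Delta$. Corollary 5.1 gives $L^\beta/\sqrt\Delta$.

## 6 Related Work

The closest eigensolvers are the variance reduced methods of [16, 20] and the shift-and-invert methods of [2, 11]. The factor $L^{3/4}$ in the latter comes from accelerated solvers for sums of nonconvex functions; see also [1]. Jin and Sidford [12] combine variance reduction with rational approximation to compute spectral projections, and our use of (5) is in the same spirit. These bounds do not use commutators.

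The sweeps come from Hamiltonian simulation. Independent sampling is Campbell's qDRIFT [4], whose error on a fixed vector is studied in [5]. Random orders are analyzed in [7], and commutator bounds for product formulas in [8]. Split-operator propagation has long been used to compute spectra [10], and quantum eigenvalue transforms with commutator scaling appear in [13]. Our contribution on the algorithmic side is to turn such rough simulations into an accelerated, exponentially convergent eigensolver, which turns out to be optimal. The outer step uses the Riccati description of invariant subspaces [18].

Simchowitz, El Alaoui and Recht [17] prove tight query lower bounds for a single matrix. For nonconvex finite sums, Zhou and Gu [21] obtain $L^{3/4}$ lower bounds under average smoothness, which allows components of large norm. Peng, Tang and Jia [15] treat stationarity and Polyak–Łojasiewicz problems under individual smoothness. Our reachability argument descends from Nesterov's chain [14]. The passage to arbitrary algorithms uses a hidden rotation, as in the reductions to Krylov methods in [3, 6].

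## 7 Conclusion

The optimal rate of a stochastic eigensolver is set by the smaller of two scales, one given by the variance and one by the commutators. SWEEP-EIGS attains this rate up to logarithms.

Three questions remain open here. Our lower bound does not capture the factor $k$. It also needs a very large dimension, and we do not know whether polynomial dimension suffices. Finally, SWEEP-EIGS requires symmetric components and stores a Lanczos basis, so a version with $O(nk)$ memory and fewer logarithms would be desirable.

# APPENDIX: Supplementary Material

## A Useful Lemmas

### A.1 Definitions and Basics

For real symmetric $B,C$ and $t\ge0$, Duhamel's formula gives the standard bounds
$$\|e^{itB}-e^{itC}\|\le t\|B-C\|,\qquad\|e^{itB}e^{itC}-e^{it(B+C)}\|\le\tfrac{t^2}2\|[B,C]\|.\tag{6}$$

For $X,Y\in\mathrm{St}(n,k)$ put $d(X,Y)=\|(I-YY^\top)X\|_F$. This is a metric on column spaces. It dominates $\|XX^\top-YY^\top\|$, and $\Theta(X)=d(X,V)^2$.

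Write $V_B$ for the top $k$ eigenvectors of $B$. The Davis–Kahan theorem [9] states that
$$\lambda_{\min}(X^\top BX)-\lambda_{k+1}(B)\ge g>0\quad\Longrightarrow\quad d(X,V_B)\le\|(I-XX^\top)BX\|_F/g.\tag{7}$$

The *graph* of $Z\in\mathbb R^{(n-k)\times k}$ is the column space of $\binom IZ$. The distance between two graphs is
$$d=\big\|(I+ZZ^\top)^{-1/2}(Z'-Z)(I+Z'^\top Z')^{-1/2}\big\|_F .$$
Hence
$$d\le\|Z-Z'\|_F,\qquad\text{and}\qquad\|Z-Z'\|_F\le2d\ \text{ if }\|Z\|,\|Z'\|\le1.\tag{8}$$

### A.2 Lemmas

The first lemma is the usual Chebyshev analysis of block Lanczos.

**Lemma A.1.** *Let $F$ be symmetric with $\|F\|\le2$ and eigenvalues $f_1\ge f_2\ge\cdots$. Suppose that the least singular value of $V_F^\top X$ is at least $\omega$. Let $\gamma,\zeta\in(0,1]$ and $q\ge2\gamma^{-1/2}\log(2/(\omega\zeta))$. On the span of $X,FX,\dots,F^qX$:*

*(a) the $k$-th Ritz value lies in $[f_k-\gamma-4\zeta^2,f_k]$;*

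*(b) if $f_k-f_{k+1}\ge\gamma$, the top $k$ Ritz vectors $Y$ satisfy $d(Y,V_F)^2\le4k\zeta^2/\gamma$.*

*Proof.* Let $p$ be the Chebyshev polynomial of degree $q$ for the interval $[-4,f_k-\gamma]$. It is bounded by $1$ there, and is at least $\frac12e^{q\sqrt\gamma/2}\ge1/(\omega\zeta)$ on $[f_k,\infty)$. So $p(F)X$ has rank $k$. Every unit vector in its column space has a component of norm at most $\zeta$ on the eigenvalues $\le f_k-\gamma$. The min–max principle gives (a).

Under the gap assumption, expansion in eigenvectors shows that every $Y\in\mathrm{St}(n,k)$ satisfies
$$\gamma\,d(Y,V_F)^2\le\sum_{j\le k}f_j-\mathrm{tr}(Y^\top FY)\le4\,d(Y,V_F)^2 .$$
Apply the right inequality to an orthonormal basis of $p(F)X$, and the left one to the Ritz vectors, which maximize the trace. ∎

**Lemma A.2.** *Let $F$ be symmetric. Suppose that orthonormal vectors $u_1,\dots,u_m$ are chosen adaptively, and that we receive $\tilde y_j$ with $\|\tilde y_j-Fu_j\|\le\eta$. The answers can be corrected as they arrive so that they equal $\tilde Fu_j$ for a symmetric $\tilde F$ with $\|\tilde F-F\|_F\le\sqrt{2m}\,\eta$.*

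*Proof.* For $r<j$, replace the coordinate of $\tilde y_j$ along $u_r$ by $u_j^\top\tilde y_r$. Extend the $u_j$ to an orthonormal basis. In this basis, let $E_{rj}=E_{jr}=u_r^\top(\tilde y_j-Fu_j)$ for $j\le m$ and $r\ge j$, and let the other entries be zero. Then $\tilde F=F+E$ has the required properties. ∎

## B Main Proof

### B.1 One Iteration Analysis

**Lemma B.1.** *The product (3) is a sweep for $A$ with the resolution (2).*

*Proof. Independent indices.* Put $a=t/L$ and $E_l=A_l-A$. By two applications of Duhamel's formula, $e^{iaA_l}-e^{iaA}$ is a term linear in $E_l$, which has mean zero, plus
$$-\int_0^a\!\!\int_0^ue^{i(a-u)A}E_l\,e^{i(u-w)A_l}E_l\,e^{iwA}\,dw\,du .$$
For unit vectors $x,y$ and unitaries $O_l$, Cauchy–Schwarz gives $|\mathbb E\langle E_ly,O_lE_lx\rangle|\le\sigma^2$. Hence $\|\mathbb Ee^{iaA_l}-e^{iaA}\|\le a^2\sigma^2/2$. By independence and telescoping, $\|\mathbb EU(t)-e^{itA}\|\le t^2\sigma^2/(2L)$. Since $U(t)$ is unitary, for a unit vector $x$ we obtain
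$$\mathbb E\|U(t)x-e^{itA}x\|^2=2\,\mathrm{Re}\big\langle e^{itA}x,(e^{itA}-\mathbb EU(t))x\big\rangle\le t^2\sigma^2/L .$$

*Random permutation.* For $S\subseteq[L]$ put $H_S=\frac1L\sum_{l\in S}A_l$. Let $e(S)$ be the expected spectral distance between $e^{itH_S}$ and the product of the factors in $S$ in random order. It vanishes for $|S|\le1$.

A uniform order of $S$ can be generated by splitting $S$ into $S_+$ and $S_-$ according to the signs $\epsilon_l$, ordering each part uniformly, and concatenating. Moreover,
$$[H_{S_+},H_{S_-}]=\tfrac12[H_{S_+}-H_{S_-},H_S]=\frac1{2L^2}\sum_{j\in S}\sum_{l\in S}\epsilon_l[A_l,A_j].$$
With $m=|S|\ge2$, inequalities (1) and (6) give
$$e(S)\le\mathbb E\big[e(S_+)+e(S_-)\big]+\frac{t^2\chi}{4L^2}\,m^{3/2}.$$
By Cauchy–Schwarz,
$$2\,\mathbb E|S_+|^{3/2}\le2\Big(\frac m2\cdot\frac{m(m+1)}4\Big)^{1/2}\le\frac78m^{3/2}.$$
So $e_*=\max_{S\ne\emptyset}e(S)/|S|^{3/2}$ satisfies $e_*\le\frac78e_*+t^2\chi/(4L^2)$. Therefore
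$$e([L])\le2t^2\chi/\sqrt L .$$
When the second term attains the minimum in (2), this is at most $2\nu^2t^2\le\nu t$.

To pass to the mean square, fix a unit vector $x$ and generate the order by sorting independent uniform labels. Resampling one label moves one factor past at most $L-1$ others. Each exchange changes the product by at most $(t/L)^2\chi$, by (6). The Efron–Stein inequality then bounds the variance of $\|U(t)x-e^{itA}x\|$ by $t^4\chi^2/(2L)$.

For the mean we use the sharper constant $\sqrt3/2$ in place of $7/8$ above. It gives $e([L])\le1.87\,t^2\chi/\sqrt L$. Since $1.87^2+\frac12<4$, the root mean square error is also at most $2t^2\chi/\sqrt L\le\nu t$.

In both cases the coefficients satisfy $t/L\le\frac12$, because $\nu\ge1/L$. ∎

In the next three lemmas, $B$ is symmetric with $\|B\|\le2$. We assume that a product with $B$ costs $L$ queries and that $B$ has a sweep of resolution $\nu$.

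**Lemma B.2.** *For $s\ge\mu$, a step of (4) costs $O(L\log^2L)$ queries and reduces $\mathbb E\|y-M^{-1}b\|^2$ by a factor of at least $4$.*

*Proof.* A step multiplies the error by $I-PM$. First suppose that the factors are evaluated exactly. Define
$$E_j=t_0(I+W_{j-1})\cdots(I+W_0)M-(I-e^{-t_jM}).$$
The matrix $M$ is normal, its eigenvalues have real part $s$, and $\|M\|^2\le s^2+16\le17L^2s^2$. Thus
$$2^h\|E_0\|\le2^h\,t_0^2\|M\|^2/2\le34L^2\,2^{-h}<0.1 .$$
Since $t_{j+1}=2t_j$,
$$E_{j+1}=(I+W_j)E_j+(W_j-e^{-t_jM})(I-e^{-t_jM}).$$

Fix a unit vector $x$ and let $r_j=(\mathbb E\|E_jx\|^2)^{1/2}$. We have $\|W_j\|\le1$ and $t_j\le2/\mu\le1/(2\nu)$. The vector $(I-e^{-t_jM})x$ is deterministic and has norm at most $2$. Hence $r_{j+1}\le2r_j+2\nu t_j$, which gives
$$r_h\le0.1+h\nu t_h=0.1+2h\nu/s\le0.2 .$$
As $I-PM=e^{-t_hM}-E_h$, the root mean square of $\|(I-PM)x\|$ is at most $e^{-2}+0.2<0.4$.

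Now evaluate each of the $O(Lh)$ factors with error at most $\eta$. This changes $PM$ by at most
$$t_02^h\|M\|\big((1+\eta)^{O(Lh)}-1\big),\qquad\text{where }t_02^h\|M\|\le9L .$$
Taylor polynomials of degree $O(\log L)$ make this less than $0.1$. The lemma follows by conditioning on the current error. ∎

### B.2 One Epoch Analysis

**Lemma B.3.** *Let $|\lambda|\le2$ and $\eta\in(0,\frac12)$, and let $b$ be a real unit vector. With $L\,\mathrm{polylog}(L/\eta)$ queries, $F_\lambda b$ can be computed within $\eta$ with probability at least $1-\eta$.*

*Proof.* On an eigenvalue $x\in[-4,4]$ of $B-\lambda I$, the integrand in (5) is
$$\frac x{s^2+x^2}=\frac1{2i}\Big(\frac1{s-ix}-\frac1{s+ix}\Big).$$
The integral beyond $2^r\mu$ has modulus at most $4/(2^r\mu)$. Divide the remaining range into $r$ intervals $[a,2a]$.

On the disc $|s-3a/2|\le a$ the integrand is analytic and bounded by $2/a$. On $[a,2a]$ it is therefore within $(4/a)4^{-m}$ of a polynomial of degree $2m-1$. Gauss quadrature with $m$ nodes has error at most $8\cdot4^{-m}$ on this interval.

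The resulting nodes $s_j$ and positive weights $w_j$ satisfy $\sum_jw_j/s_j\le r$. At each node, run $m'$ steps of (4) from zero. By Lemma B.2, the root mean square error of the weighted sum is at most $2^{-m'}r$. Choose $r,m,m'=O(\log(L/\eta))$ and apply Markov's inequality. ∎

**Lemma B.4 (SOLVE).** *Let $\lambda_k(B)-\lambda_{k+1}(B)\ge\tau$, and let the least singular value of $V_B^\top X$ be at least $\omega$. For $\eta_0,\varphi\in(0,\frac12)$, one can find $Y$ with $d(Y,V_B)\le\eta_0$, with probability at least $1-\varphi$, using*
$$kL\big(1+\sqrt{\nu/\tau}\big)\,\mathrm{polylog}\big(kL/(\tau\omega\eta_0\varphi)\big)$$
*queries.*

*Proof.* We run block Lanczos with full orthogonalization on matrices $F_\lambda$. Products are computed by Lemma B.3 and corrected by Lemma A.2. If all products succeed, each run is an exact run on a nearby symmetric matrix $\tilde F$.

For every $|\lambda|\le2$, the $k$-th gap of $F_\lambda$ is at least $\gamma_0=\tau\mu/(\mu^2+16)$. The numbers of products used below do not depend on $\eta$. We may therefore take $\eta$ inverse polynomial in $kL/(\tau\omega\eta_0\varphi)$ so that, with probability $1-\varphi$, all runs satisfy
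$$\|\tilde F-F_\lambda\|\le\gamma_0/100,\qquad d(V_{\tilde F},V_B)\le\min\{\omega,\eta_0\}/2 .$$
The second inequality uses (7). Lemma A.1 is deterministic, so it applies to $\tilde F$ with $\omega/2$ in place of $\omega$.

*Locating the eigenvalue.* Start with the interval $[-2,2]$, and let $\lambda$ be its midpoint. Lemma A.1(a) with $\gamma=\zeta=0.1$ estimates $\arctan((\lambda_k(B)-\lambda)/\mu)$ within $\frac14$.

If the estimate has modulus at most $\frac12$, then $|\lambda-\lambda_k(B)|\le\mu$, because $\frac34<\frac\pi4$. In that case we stop. Otherwise the estimate has the correct sign, and we halve the interval. The search stops at the latest when the interval has length at most $\mu/2$, hence after $O(\log L)$ rounds.

*Computing the eigenspace.* The derivative of $\arctan$ is at least $\frac15$ on $[-2,1]$. For the final $\lambda$, the gap of $F_\lambda$ is thus at least $\frac15\min\{1,\tau/\mu\}$. The gap of $\tilde F$ is at least $\gamma=\frac1{10}\min\{1,\tau/\mu\}$.

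Apply Lemma A.1(b) with $\zeta^2=\gamma\eta_0^2/(16k)$. It gives $d(Y,V_{\tilde F})\le\eta_0/2$ after $k(q+1)$ products. Since $\mu=O(\nu\log L)$, the cost is as stated. ∎

**Lemma B.5.** *Suppose that $A$ has a sweep of resolution $\nu$ and that $\theta=d(X,V)\le\delta/2$. With probability at least $1-\varphi$, an epoch produces $X^+$ with $d(X^+,V)\le\theta/8$, within the query budget of Theorem 4.1.*

*Proof.* In an orthonormal basis $(X,X_\perp)$, let $A$ have blocks $A_{11},A_{22}$ and $R=X_\perp^\top AX$. Put $\rho=\|R\|_F=\|G\|_F$. Expanding $A$ along $V$ and its complement gives
$$\rho\le2\theta\le\delta,\qquad A_{11}\succeq(\lambda_k-2\theta^2)I,\qquad A_{22}\preceq(\lambda_{k+1}+2\theta^2)I .$$
The two diagonal blocks therefore have spectra separated by at least $\tau/2$. If $\rho=0$, then $X$ is exact by (7). Otherwise $c=\delta/\rho\ge1$.

For $u\in\{1,c\}$ let
$$A(u)=\begin{pmatrix}A_{11}&uR^\top\\uR&A_{22}\end{pmatrix},$$
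so that $A(1)=A$ and $A(c)=B$. By interlacing, $A(u)$ has gap at least $\tau/2$. By (7), its top eigenspace is within $2\delta/\tau\le1/50$ of $X$. It is thus the graph of some $Z_u$ with $\|Z_u\|\le1$. Invariance of this graph reads
$$\mathcal S(Z_u)=uR-uZ_uR^\top Z_u,\qquad\mathcal S(Z)=ZA_{11}-A_{22}Z .$$

In the Frobenius norm, $\|\mathcal S\|\le2$ and $\|\mathcal S^{-1}\|\le2/\tau$. Put $Z_*=\mathcal S^{-1}(R)$. Then $\|Z_u-uZ_*\|_F\le\|Z_u\|_F/50$, and consequently
$$\|Z_u/u-Z_*\|_F\le\|Z_*\|_F/49,\qquad c\|Z_*\|_F\ge\delta/2.\tag{9}$$

We have $\|B-A\|\le\delta\le\nu$. By (6), the sweep for $A$ is a sweep of resolution $2\nu$ for $B$. Lemma B.4 applies with $\omega=\frac12$, at the stated cost.

When it succeeds, $Y$ spans the graph of some $\hat Z$ with $\|\hat Z\|\le1$. By (8) and (9),
$$\|\hat Z-Z_c\|_F\le\delta/500\le c\|Z_*\|_F/49 .$$
The new iterate spans the graph of $\hat Z/c$. Using (8) and (9) again,
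$$d(X^+,V)\le\|\hat Z/c-Z_1\|_F\le\tfrac3{49}\|Z_*\|_F\le\tfrac1{16}\|Z_1\|_F\le\theta/8 .\qquad∎$$

### B.3 One Run Analysis

*Proof of Theorem 4.1.* Lemma B.1 supplies the sweep. By Lemma B.4, Step 1 achieves $d(X,V)\le\delta/2$ with probability $1-\varphi$. By Lemma B.5, every successful epoch preserves this condition and divides $\Theta$ by at least $64$. A union bound completes the proof. On failed runs, the algorithm is stopped if it exceeds its budget or meets an undefined step. ∎

## C Proof of the Lower Bound

Until the last paragraph we take $k=1$. Given components $C_1,\dots,C_L$, a start $x_0$ and a sequence $\ell=(l_1,\dots,l_Q)$, define
$$\mathcal K_0=\mathrm{span}\{x_0\},\qquad\mathcal K_t=\mathcal K_{t-1}+C_{l_t}\mathcal K_{t-1},\qquad\mathcal K(\ell)=\mathcal K_Q .$$

### C.1 Reduction to Reachable Subspaces

**Lemma C.1.** *Let $(C_l)$ have parameters $(\sigma,\chi,\tau)$ with $\tau\le\frac12$. Suppose that their average has top eigenvalue $0$ with unit eigenvector $v$. Let $x_0$ be a unit vector with $\mathrm{dist}(v,\mathcal K(\ell))^2\ge\beta>0$ for every $\ell\in[L]^Q$.*

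*Then for every algorithm making at most $Q$ queries, there is an instance with the same parameters and the same initial potential on which its output has $\Theta\ge\beta/2$ with probability at least $0.9$.*

*Proof.* Let the $C_l$ have size $m\times m$. Put $C_l(\theta)=\theta C_l-(1-\theta)I$, choose distinct $\theta_0,\dots,\theta_Q\in(0,\frac12]$, and set
$$\hat C_l=C_l\oplus\bigoplus_{r=0}^Q\big(C_l(\theta_r)\otimes I_N\big).$$
The new blocks have norm at most one. Their deviations from the mean and their commutators are smaller multiples of the original ones. Their averages are $\preceq-\frac12I$. Hence the parameters and the top eigenvector are unchanged.

Give the algorithm the components $O\hat C_lO^\top$ and the start $Ox_0$, where $O$ is Haar orthogonal. We may assume that it makes exactly $Q$ queries.

We reveal $O$ gradually, on a subspace $\mathcal E$ that initially is $\mathrm{span}\{x_0\}$. Conditionally on what has been revealed, $O$ is a uniform isometry from $\mathcal E^\perp$ to $(O\mathcal E)^\perp$. If a query $(l,x)$ has a component outside $O\mathcal E$, the direction of its preimage is therefore uniform in $\mathcal E^\perp$. We generate it by projecting a fresh standard Gaussian vector $g_j$ onto $\mathcal E^\perp$, and add it to $\mathcal E$. We then add $\hat C_lO^\top x$ to $\mathcal E$ and reveal its image, which is the answer. The output is treated as one last submitted vector.

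By induction, the unit output has a preimage of the form
$$y=u+\sum_{j=1}^{Q+1}p_j(\hat C)g_j .$$
Here $u\in\mathcal K(\ell)$ for the realized index sequence $\ell$, and the $p_j$ are noncommutative polynomials of degree at most $Q$. They may depend on the $g_j$.

On the $r$-th new block, $y$ is the matrix $[p_1(C(\theta_r)),\dots,p_{Q+1}(C(\theta_r))]\,\Gamma_r$, where $\Gamma_r$ is a standard Gaussian matrix of size $(Q+1)m\times N$. With probability tending to one as $N\to\infty$, every $\Gamma_r$ has least singular value at least $\sqrt N/2$. As $\|y\|=1$, this forces
$$\|p_j(C(\theta_r))\|_F\le2/\sqrt N\qquad\text{for all }j,r .$$

The matrix $p_j(C(\theta))$ is a polynomial of degree at most $Q$ in $\theta$. Interpolation at $\theta=1$ gives $\|p_j(C)\|_F=O(N^{-1/2})$, with a constant depending only on the nodes. So the first block of $y$ is $u+o(1)$ in probability, and $|\langle v,y\rangle|\le\sqrt{1-\beta}+o(1)$. Take $N$ large, and then fix $O$ by averaging. ∎

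### C.2 A Commuting Instance

**Lemma C.2.** *If $L\tau\le\frac14$, Lemma C.1 applies to an instance with parameters $(L^{-1/2},0,\tau)$ and initial potential $\frac14$, with*
$$\beta=\tfrac1{200}\exp\big(-12Q\sqrt{\tau/L}\big).$$

*Proof.* Put $\gamma=L\tau$ and $q=\lceil2Q/L\rceil$. Let $z_0,\dots,z_q$ be the extremal points of the Chebyshev polynomial of degree $q$ on $[-1,-\gamma]$. Lagrange interpolation gives $p(0)=\sum_jc_jp(z_j)$ for $\deg p\le q$. The signs of the $c_j$ alternate, so
$$\Gamma:=\sum_j|c_j|=\cosh\big(2q\,\mathrm{artanh}\sqrt\gamma\big)\le e^{3q\sqrt\gamma}.$$
Let $Z=\mathrm{diag}(z_j)$ and $y_j=(|c_j|/\Gamma)^{1/2}$. Then $\|y\|=1$, and Cauchy–Schwarz gives $\|p(Z)y\|\ge|p(0)|/\Gamma$.

Work in the direct sum of a line $\mathbb Rv$ and $L$ copies of $\mathbb R^{q+1}$. Let $C_l$ equal $Z$ on the $l$-th copy and zero elsewhere. These matrices commute, $\|\frac1L\sum_lC_l^2\|\le1/L$, and the gap is $\tau$. Take
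$$x_0=\tfrac{\sqrt3}2v+\tfrac1{2\sqrt L}(y,\dots,y).$$

A vector in $\mathcal K(\ell)$ has the form $p(C_1,\dots,C_L)x_0$, and at least half of the variables have degree at most $q$ in $p$. Its squared component along $v$ is $\frac34p(0)^2$. Its remaining squared norm is at least $p(0)^2/(8\Gamma^2)$. Therefore
$$\mathrm{dist}(v,\mathcal K(\ell))^2\ge\frac1{1+6\Gamma^2}\ge\frac{e^{-3}}7\,e^{-12Q\sqrt\gamma/L}\ge\beta .\qquad∎$$

### C.3 A Tree of Hypercubes

**Lemma C.3.** *For all integers $K\ge2$ and $Q\ge1$, there are symmetric matrices $C_1,\dots,C_L$ and unit vectors $v,x_0$ such that:*

*(a) $\|C_l\|\le4$, and (1) holds with $\sigma=1$ and $\chi=26/\sqrt L$;*

*(b) the average has top eigenpair $(0,v)$ and gap at least $1/(38K^2\sqrt L)$;*

*(c) $\langle v,x_0\rangle^2\ge\frac34$, and $\mathrm{dist}(v,\mathcal K(\ell))^2\ge\frac1{200}e^{-17Q/(KL)}$ for all $\ell\in[L]^Q$.*

*Proof. Construction.* Put $\kappa=1-1/K$, $j_0=\lceil6Q/L\rceil$ and $H=2K+j_0$. The orthonormal basis vectors $e_{w,J}$ are indexed by words $w$ over $[L]$ of length less than $H$ and by subsets $J\subseteq[L]$. Thus each node $w$ of an $L$-ary tree carries a hypercube.

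Let $\Phi_l$ flip the membership of $l$ in $J$. The $\Phi_l$ are commuting symmetric involutions. Put $b_m=\sqrt{(m+1)(L-m)}$ for $-1\le m\le L$. Let $\Lambda$ be the diagonal matrix whose entry at $|J|=m$ is
$$\Lambda_m=2b_{m-1}+\tfrac12b_m .$$
Let $\Pi$ be the orthogonal projector onto the span of the vectors
$$z_{w,l}=\frac{2\kappa\,e_{w,\{l\}}-e_{wl,\emptyset}}{\sqrt{1+4\kappa^2}},\qquad|w|<H-1,\ l\in[L].$$
These unit vectors have disjoint supports. Define
$$C_l=\Phi_l-W,\qquad W=\frac\Lambda L+\frac\Pi{\sqrt L}.$$

*Proof of (a).* Since $b_m\le(L+1)/2$, we have $\|\Lambda\|\le2L$ and $\|C_l\|\le4$. The variance is that of the $\Phi_l$, which is at most $1$.

Fix $S$ and any signs, and put $\Psi=\sum_{l\in S}\epsilon_l\Phi_l$. Let $\Psi_m$ be its block from $|J|=m$ to $|J|=m+1$, for $0\le m<L$. Its entries are $0$ or $\pm1$. Each row has at most $\min\{|S|,m+1\}$ nonzero entries, and each column at most $\min\{|S|,L-m\}$. Hence
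$$\|\Psi_m\|^2\le|S|\min\{m+1,L-m\}\le2|S|\,b_m^2/L .$$

The identity $b_m^2-b_{m-1}^2=L-2m$ gives $|\Lambda_{m+1}-\Lambda_m|\le5L/(2b_m)$. The part of $[\Psi,\Lambda]$ that raises $|J|$ is an orthogonal direct sum of the blocks $(\Lambda_m-\Lambda_{m+1})\Psi_m$. The lowering part is its negative transpose. Therefore
$$\|[\Psi,\Lambda]\|\le5\sqrt{2|S|L}\le8\sqrt{|S|L}.$$
The range of $\Pi$ is supported on $|J|\le1$, so
$$\|[\Psi,\Pi]\|\le2\|\Psi\Pi\|\le2(1+\sqrt2)\sqrt{|S|}\le5\sqrt{|S|}.$$
Together these give $\|[\Psi,W]\|\le13\sqrt{|S|/L}$. Finally,
$$\sum_{l\in S}\epsilon_l[C_l,C_j]=\Big(\sum_{l\in S}\epsilon_l\Big)[\Phi_j,W]-[\Psi,W].$$
Since $\mathbb E|\sum_{l\in S}\epsilon_l|\le\sqrt{|S|}$, the expected norm is at most $26\sqrt{|S|/L}$.

*Proof of (b).* Consider one cube, and let $\mathcal G=\Lambda-\sum_l\Phi_l$. For $\rho>0$ put $\phi_\rho(J)=\rho^{m}\binom Lm^{-1/2}$, where $m=|J|$. Direct calculation gives
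$$(\mathcal G\phi_\rho)(J)=\big(\Lambda_m-b_{m-1}/\rho-\rho b_m\big)\phi_\rho(J).$$
In particular, $\mathcal G\phi_{1/2}=0$.

For $\rho=1$ and $m\ge1$, the bracket equals $b_{m-1}-b_m/2$. This is at least $\sqrt L/4$, because $b_m\le\sqrt2\,b_{m-1}$ and $b_{m-1}\ge\sqrt L$. Delete the row and column of $J=\emptyset$, conjugate by $\mathrm{diag}(\phi_1)$, and apply Gershgorin's theorem. All eigenvalues of this submatrix are then at least $\sqrt L/4$. By interlacing,
$$\mathcal G\succeq\tfrac{\sqrt L}4(I-\phi\phi^\top),\qquad\phi=\phi_{1/2}/\|\phi_{1/2}\| .$$
We note that $\phi(\emptyset)^2\ge\frac34$ and $2\phi(\{l\})=\phi(\emptyset)/\sqrt L$.

Return to the tree, and let $\phi_w$ be the copy of $\phi$ in cube $w$. Write any vector as $x=\bar x+x'$, where $\bar x=\sum_w\alpha_w\phi_w$ and $x'$ is orthogonal to every $\phi_w$. With $C=\frac1L\sum_lC_l$,
$$\mathcal D(x):=-\sqrt L\,x^\top Cx\ge\tfrac14\|x'\|^2+\|\Pi x\|^2,$$
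$$\langle z_{w,l},\bar x\rangle=\frac{\phi(\emptyset)}{\sqrt{1+4\kappa^2}}\Big(\frac{\kappa\alpha_w}{\sqrt L}-\alpha_{wl}\Big).$$
Thus $C\preceq0$. Also $Cv=0$ for the unit vector $v$ proportional to $\sum_w(\kappa/\sqrt L)^{|w|}\phi_w$.

Suppose now that the coefficient $\alpha_w$ of the root is zero. Let $a_r$ be the Euclidean norm of $(\alpha_w)_{|w|=r}$, and let $d_{r+1}$ be that of $(\alpha_{wl}-\kappa\alpha_w/\sqrt L)_{|w|=r,\,l\in[L]}$. Then $a_0=0$ and $a_{r+1}\le\kappa a_r+d_{r+1}$. Taking Euclidean norms over $r$ gives $\|\bar x\|=\|a\|\le K\|d\|$. On the other hand,
$$\tfrac3{20}\|d\|^2\le\|\Pi\bar x\|^2\le(\|\Pi x\|+\|x'\|)^2\le5\mathcal D(x).$$
It follows that $\|x\|^2\le(\frac{100}3K^2+4)\mathcal D(x)\le38K^2\mathcal D(x)$ on a subspace of codimension one. This proves the gap bound.

*Proof of (c).* The squared mass of $v$ at depths at least $r$ is
$$\frac{\kappa^{2r}-\kappa^{2H}}{1-\kappa^{2H}}\le\kappa^{2r},$$
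and nodes of equal depth carry equal mass. Let $x_0$ be the normalized restriction of $v$ to depths less than $K$. Then $1-\langle v,x_0\rangle^2\le\kappa^{2K}\le\frac14$.

Every vector in $\mathcal K(\ell)$ is supported on vertices that can be reached from the support of $x_0$ by a walk of $Q$ steps. Step $t$ either stays in place, flips bit $l_t$, or crosses an edge between some $(w,\{l\})$ and $(wl,\emptyset)$.

Let $|w|\ge K$. The walk first enters cube $w$ at $(w,\emptyset)$. It first enters cube $wl$ from $(w,\{l\})$. Between these two times it must flip bit $l$ in cube $w$, since an excursion from that cube returns to the vertex it left. Consequently, a node of depth $K+j$ is reachable only if its last $j$ letters form a subsequence of $\ell$.

For $j\ge j_0$, the fraction of such nodes is at most
$$\binom QjL^{-j}\le\Big(\frac{eQ}{jL}\Big)^j\le\frac12 .$$
So the unreachable mass of $v$ is at least $\frac12\kappa^{2(K+j_0)}(1-\kappa^{2K})$. We have $\kappa^K\ge\frac14$ and $j_0/K\le\frac12+6Q/(KL)$. The unreachable mass is therefore at least
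$$\tfrac38\,16^{-3/2-6Q/(KL)}\ge\tfrac1{200}\,e^{-17Q/(KL)} .\qquad∎$$

### C.4 Completion of the Proof

*Proof of Theorem 4.2.* Put $\nu'=\nu-1/L$. If $\nu'\le1/L$, then $\nu\le2/L$ and $L\tau\le\frac14$. Lemmas C.2 and C.1 give the result, since $\sigma\ge L^{-1/2}$.

Otherwise $\nu'\ge\nu/2$. Take
$$K=\big\lfloor\sqrt{\nu'/(228\tau)}\big\rfloor,$$
so that $K\ge2$ and $K\ge\sqrt{\nu/\tau}/33$. Multiply the components of Lemma C.3 by $a=\nu'\sqrt L/6\le\sigma/6$. Their norms are now at most $1$, and their variance is at most $\sigma^2$. The commutator constant is at most
$$26a^2/\sqrt L\le\nu'^2\sqrt L\le\chi,$$
and the gap is at least $\nu'/(228K^2)\ge\tau$. Lemma C.1 gives the stated bound, because $17\cdot33\le600$.

For $k>1$, append $k-1$ coordinates on which every component is the identity, and include them in the start. The column space of any output $X$ contains a unit vector $y$ orthogonal to these coordinates, and $1-\langle v,y\rangle^2\le\Theta(X)$. An algorithm for this problem therefore yields one for $k=1$ with no more queries and no larger error. ∎

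## References

1. Z. Allen-Zhu. Katyusha X: Practical momentum method for stochastic sum-of-nonconvex optimization. ICML, 2018.
2. Z. Allen-Zhu and Y. Li. LazySVD: Even faster SVD decomposition yet without agonizing pain. NIPS, 2016.
3. A. Bakshi and S. Narayanan. Krylov methods are (nearly) optimal for low-rank approximation. FOCS, 2023.
4. E. Campbell. Random compiler for fast Hamiltonian simulation. *Phys. Rev. Lett.* 123, 2019.
5. C.-F. Chen, H.-Y. Huang, R. Kueng and J. A. Tropp. Concentration for random product formulas. *PRX Quantum* 2, 2021.
6. S. Chewi, J. de Dios Pont, J. Li, C. Lu and S. Narayanan. Query lower bounds for log-concave sampling. FOCS, 2023.
7. A. M. Childs, A. Ostrander and Y. Su. Faster quantum simulation by randomization. *Quantum* 3, 2019.
8. A. M. Childs, Y. Su, M. C. Tran, N. Wiebe and S. Zhu. Theory of Trotter error with commutator scaling. *Phys. Rev. X* 11, 2021.
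9. C. Davis and W. M. Kahan. The rotation of eigenvectors by a perturbation III. *SIAM J. Numer. Anal.* 7, 1970.
10. M. D. Feit, J. A. Fleck and A. Steiger. Solution of the Schrödinger equation by a spectral method. *J. Comput. Phys.* 47, 1982.
11. D. Garber, E. Hazan, C. Jin, S. M. Kakade, C. Musco, P. Netrapalli and A. Sidford. Faster eigenvector computation via shift-and-invert preconditioning. ICML, 2016.
12. Y. Jin and A. Sidford. Principal component projection and regression in nearly linear time through asymmetric SVRG. NeurIPS, 2019.
13. A. R. Mazumder, J. D. Watson and S. Wang. Resource-efficient quantum eigenvalue transform with commutator scaling. arXiv:2608.13862, 2026.
14. Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
15. Y. Peng, Z. Tang and W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.
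16. O. Shamir. Fast stochastic algorithms for SVD and PCA: Convergence properties and convexity. ICML, 2016.
17. M. Simchowitz, A. El Alaoui and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC, 2018.
18. G. W. Stewart. Error and perturbation bounds for subspaces associated with certain eigenvalue problems. *SIAM Review* 15, 1973.
19. J. A. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8, 2015.
20. Z. Xu and Y. Ke. Stochastic variance reduced Riemannian eigensolver. arXiv:1605.08233, 2016.
21. D. Zhou and Q. Gu. Lower bounds for smooth nonconvex finite-sum optimization. ICML, 2019.
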